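# Identifiability of Deep Polynomial Generative Networks of Arbitrary Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative network is observed only through the distribution of its output. Most identifiability guarantees for such models require the network to be injective, which excludes architectures with a layer narrower than the latent space. We study feedforward networks with biases, polynomial activations and a Gaussian input. For every depth, all layer widths and all activations of degree at least two, we prove that a generic network is determined within its architecture, up to an orthogonal transformation of the input, by finitely many moments of its output. This includes networks with bottlenecks and networks with a single output. As a consequence, generic identifiability of the weights from the network function implies their identifiability from unlabeled outputs, up to the same transformation. The proof combines the heat equation with a rigidity theorem: to first order, a deep network is determined by its critical values, up to an affine change of its input.

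## 1 Introduction

Deep generative models describe data as $F(X)$, where $F$ is a neural network and $X$ is an unobserved standard Gaussian vector. Their latent variables and hidden features can be interpreted only if $F$ is *identifiable*, that is, determined by the distribution of $F(X)$. At best this holds up to an orthogonal transformation of $X$. For unrestricted $F$ it fails, since the Gaussian measure has many nonlinear symmetries [10].

Polynomial neural networks (PNNs) are a natural class in which to study this question, because the passage from their weights to their function is well understood [12, 14, 16]. Much less is known about the passage from the function to the distribution. Grünbaum [8] found inequivalent cubic polynomials with the same distribution. Chen, Li, Li and Zhang [7] suggested that such examples are pathological, and proved identifiability for certain networks with one hidden layer and many more outputs than inputs.

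The main difficulty arises when some layer, hidden or final, is narrower than the input. The latent vector then cannot be recovered from the output, and the support of the distribution may carry almost no information. Kivva et al. [13] leave aside the *overcomplete* case, with more latent than observed variables, and consider identifiability there unlikely without stronger assumptions. To our knowledge, it has remained open whether deep polynomial generators are identifiable in this regime.

### 1.1 Our contribution

We prove that **every** feedforward PNN architecture with biases is generically identifiable from its output distribution (Theorem 6). There is no condition on the depth, the widths or the number of outputs, and the activations are arbitrary fixed polynomials of degree at least two. The result is global: a generic distribution in the model comes from exactly one orthogonal orbit of network functions. It transfers generic identifiability results for weights from the supervised to the unsupervised setting (Corollaries 9–11).

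This is a property of the layered structure. The functions of a given architecture usually form a null set of polynomials, and a narrow hidden layer makes their critical points non-isolated. Indeed, there are simple families of polynomial generators, closed under affine changes of the input, that are generically *not* identifiable (Example 5).

The structural fact we need is that a first-order perturbation of a deep network that preserves its critical values is an affine change of the input (Theorem 8). We prove it by induction over the bottlenecks of the architecture.

### 1.2 Related works

**Identifiability of generative models:** Known sufficient conditions use auxiliary variables [11], piecewise affine decoders with mixture priors [13], or full-rank polynomial decoders [1]. Each assumes some form of injectivity.

**Polynomials of Gaussian variables:** Chen et al. [7] learn smoothed homogeneous quadratic maps, and low-rank maps of odd degree, when the number of outputs is polynomially larger than the latent dimension. They obtain efficient algorithms, which we do not. Assaad [4] shows that every polynomial is determined up to orthogonal equivalence by mixed moments of its values at several *correlated* Gaussian vectors. Independent samples from a generator do not provide these moments.

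**Identifiability of PNNs from their function:** This line of work began with [12]. Usevich et al. [16] reduce finite identifiability for monomial activations to two-layer blocks. Generic activations are treated in [6, 14]. We use two devices from [16]: the running minimum of the widths, and padded identity weights that produce pure powers and certify open conditions. Their theorem itself is needed only in Corollaries 10 and 11.

**Singularity theory:** Critical values are used as coordinates on families of functions in the work of Lyashko and Looijenga [15]. Our limiting arguments are forms of stationary phase [3]. The heat equation has a classical role in reconstruction problems for theta functions [2].

## 2 Setup and background

### 2.1 Polynomial generators

**Definition 1 (PNN generator).** Fix $L\ge2$, widths $d_0,\dots,d_L\ge1$, and real polynomials $\sigma_1,\dots,\sigma_{L-1}$ of degrees $r_\ell\ge2$, applied entrywise. For $\theta=(W_\ell,b_\ell)_{\ell=1}^L$, set
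$$z_1=W_1x+b_1,\qquad z_{\ell+1}=W_{\ell+1}\sigma_\ell(z_\ell)+b_{\ell+1},\qquad F_\theta(x)=z_L,$$
where $z_\ell$ has $d_\ell$ entries. The generator outputs $F_\theta(X)$ with $X\sim\mathcal N(0,I_n)$, $n=d_0$.

We put $R=r_1\cdots r_{L-1}$ and write $f_\theta$ for $F_\theta$ when $d_L=1$. A bar denotes the leading form, obtained by deleting the biases and keeping the leading monomial of each activation.

**Example 2 (Running example).** Take widths $(3,3,2,1)$ and $\sigma_\ell(z)=z^2$. Over $\mathbb C$, after an affine change of $x$ and a rescaling of the weights, a generic network reads
$$f(x)=c+q(x)\cdot q(x),\qquad q(x)=w_1x_1^2+w_2x_2^2+w_3x_3^2+b\in\mathbb C^2 .$$
Three latent variables are mapped to one output, and the whole curve $q=0$ consists of critical points.

### 2.2 Equivalent generators and identifiability

Two maps $F,G$ are *equivalent* if $G=F\circ U$ for some $U\in O(n)$. Equivalent maps have the same output distribution.

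**Definition 3.** An architecture is **distributionally identifiable** if, for all real $\theta$ outside a proper algebraic subset and for *every* real $\theta'$, equality of the distributions of $F_\theta(X)$ and $F_{\theta'}(X)$ implies that $F_\theta$ and $F_{\theta'}$ are equivalent.

An exceptional set cannot be avoided.

**Example 4 (cf. [8, 4]).** In polar coordinates, $x_1^3+x_1x_2^2=\rho^3\cos\phi$ and $x_1^3-3x_1x_2^2=\rho^3\cos3\phi$. These cubics have the same distribution. They are inequivalent, since only the second is harmonic.

Nor does genericity suffice in an arbitrary polynomial family.

**Example 5 (A gated generator).** Compose an affine map of $\mathbb R^3$ with $\alpha(x_3)x_1+\beta(x_3)x_2+\gamma(x_3)$, where $\alpha,\beta$ are quadratic and $\gamma$ is cubic. After a rotation, the affine map can be absorbed in $\alpha,\beta,\gamma$. Conditioning on $x_3$ shows that the distribution depends only on $\gamma$ and $|\alpha+i\beta|^2$. It is therefore unchanged if one root of $\alpha+i\beta$ is conjugated. Generically, an equivalence must fix $x_3$, so it conjugates both roots or neither. Thus almost every member of this family is non-identifiable.

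### 2.3 Moments and general parameters

Let $\Bbbk$ be the field generated by the coefficients of the activations. Each moment of $F_\theta(X)$ is a polynomial in $\theta$ over $\Bbbk$, so it is also defined for complex $\theta$. By Hilbert's basis theorem, there is a finite vector of moments $\mathfrak m$ such that $\mathfrak m(\theta)=\mathfrak m(\theta')$ implies equality of all moments.

A property is *generic* if it holds on a nonempty Zariski open set. A complex parameter is **general** if its coordinates are algebraically independent over $\Bbbk$. Such a parameter has every generic property defined over $\Bbbk$. Dot products are bilinear throughout.

For a scalar network $f=f_\theta$, we use the notation
$$\operatorname{Crit}(f)=\{x\in\mathbb C^n:\nabla f(x)=0\},\qquad E_f=\{c\in\mathbb C^n:\nabla\bar f(c)=c\},$$
$$\Lambda_f(p)=\mathbb E\big[p(t,X)\,e^{tf(X)}\big]\in\mathbb C[[t]]\qquad(p\in\mathbb C[t,x]),$$
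where the expectation is taken coefficientwise in $t$. A point $c\in E_f$ is *nondegenerate* if $I-\nabla^2\bar f(c)$ is invertible. We denote by $\mathcal T_\theta$ the span of the derivatives of $f_\theta$ with respect to its parameters.

## 3 Main results

### 3.1 Main results on the identifiability of deep generators

**Theorem 6 (Distributional identifiability).** *Every architecture in Definition 1 is distributionally identifiable. More precisely, there is a polynomial $Q$ with $Q\circ\mathfrak m\not\equiv0$ such that, for all real $\theta,\theta'$,*
$$Q(\mathfrak m(\theta))\neq0\ \text{ and }\ \mathfrak m(\theta')=\mathfrak m(\theta)\quad\Longrightarrow\quad F_{\theta'}=F_\theta\circ U\ \text{ for some }U\in O(n).$$

**Remark 7 (Estimation).** For $n\le d_1$, the proof expresses each polynomial $O(n)$-invariant of $F_\theta$ as a rational function of $\mathfrak m(\theta)$. By the delta method, at a generic parameter these invariants can be estimated from $N$ samples at rate $N^{-1/2}$. Theorem 6 also tolerates independent additive noise with known finite moments, since these can be removed recursively.

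The layered structure enters mainly through the next result.

**Theorem 8 (Rigidity of critical values).** *Let $d_L=1$ and $n\le d_1$, and let $\theta$ be general. If $\delta\in\mathcal T_\theta$ vanishes on $\operatorname{Crit}(f_\theta)$, then $\delta=\xi\cdot\nabla f_\theta$ for an affine vector field $\xi(x)=Bx+b$.*

In Example 2 there are nine parameters. Three are absorbed by rescaling $x$ and one by rotating $q$. This leaves five, matching the five critical values $c$, $c+b\cdot b$ and $c+\det(b,w_i)^2/(w_i\cdot w_i)$, $i=1,2,3$.

### 3.2 Implications for specific architectures

**Corollary 9 (From functions to distributions).** *For generic real $\theta$, the parameters with the same output distribution are exactly those obtained from parameters with the same function by a substitution $W_1\mapsto W_1U$, $U\in O(n)$.*

For $\sigma_\ell(z)=z^{r_\ell}$, Usevich et al. [16, Corollary 28] prove that a generic network function with biases has finitely many representations, up to permutations and rescalings of neurons, provided that
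$$r_\ell\ \ge\ \frac{2(d_\ell+1)-\min(d_\ell+1,d_{\ell+1})}{\min(d_0,\dots,d_\ell)}\qquad(1\le\ell<L).\tag{1}$$

**Corollary 10 (Monomial generators).** *Under (1), a generic output distribution determines the parameters up to finitely many choices, modulo neuron permutations, rescalings and $O(n)$. This covers arbitrary widths with $r_\ell\ge2d_\ell+1$, and pyramidal widths $d_0\ge\dots\ge d_{L-1}$ with $r_\ell\ge3$.*

**Corollary 11 (One output suffices).** *For a generic network, the marginal distribution of one output coordinate determines that coordinate function up to $O(n)$. For monomial activations satisfying (1) with $d_L$ replaced by $1$, it determines all hidden layers in the sense of Corollary 10.*

## 4 Proofs and main tools

We list the components of the proof here and give the details in the appendices. In Lemmas 12–13 and Propositions 14–16, we assume $n\le d_1$ and that $\theta$ is general. Except in Proposition 16, $d_L=1$ and $f=f_\theta$.

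### 4.1 Critical points and leading forms

The critical points of a network may be degenerate, but their local type is stable.

**Lemma 12 (Normal form).** *Near each $x_0\in\operatorname{Crit}(f)$ there are holomorphic coordinates $w=w(x,\vartheta)$, depending holomorphically on $\vartheta$ near $\theta$ and vanishing at $(x_0,\theta)$, such that*
$$f_\vartheta=u(\vartheta)+w_1^{e_1}+\dots+w_\nu^{e_\nu},\qquad \nu\ge1,\quad e_i\ge2 .$$
*In particular, each $\delta\in\mathcal T_\theta$ is congruent near $x_0$ to a constant modulo the ideal $(\nabla f)$.*

The next lemma is proved with explicit certificates.

**Lemma 13.** *Let $R\ge3$.*

1. *$E_f$ is finite and all its points are nondegenerate.*
2. *$E_f$ spans $\mathbb C^n$ and contains a point where $\bar f\ne0$. The map $\nabla\bar f$ is dominant.*
3. *If $c\cdot Bc=0$ for all $c\in E_f$, then for every $b$ there are a skew-symmetric $\Gamma$ and a vector $b'$ with $(Bx+b)\cdot\nabla f=(\Gamma x+b')\cdot\nabla f$.*

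### 4.2 From moment identities to pointwise identities

**Proposition 14.** *Let $p=\sum_{j=0}^at^jp_j(x)$ satisfy $\Lambda_f(p)=0$.*

*(a) If $p_a$ is constant on an irreducible component of $\operatorname{Crit}(f)$, then this constant is zero.*

*(b) Let $R\ge3$, and let $\omega$ be an integer with $\deg p_j\le\omega+j(R-2)$ for all $j$. Let $p^*$ be the sum over $j$ of the homogeneous parts of $p_j$ of degree $\omega+j(R-2)$. Then $p^*$ vanishes on $E_f$.*

### 4.3 Proof of the main result

Suppose that $f$ and $g$ have the same moments. We translate the input of $g$ and deform $f$ so that the moments stay equal. Translations of a Gaussian obey the heat equation, which gives an identity for $\Lambda_f$ whose leading coefficient is the square of the deformation. By Proposition 14, the critical values of $f$ do not move. By Theorem 8 and Lemma 13, $f$ moves by rigid motions. Comparing the two families of translates gives the scalar case.

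**Proposition 15.** *If $\theta'$ is also general and $\mathfrak m(\theta')=\mathfrak m(\theta)$, then $f_{\theta'}=f_\theta\circ U$ for some $U\in O(n,\mathbb C)$.*

With several outputs, we obtain one orthogonal matrix for each linear combination of them, and show that a single matrix works for all.

**Proposition 16.** *Proposition 15 holds for every $d_L$.*

A Galois argument then removes the assumption that $\theta'$ is general.

## 5 Discussion

For feedforward PNNs with biases, hiding the Gaussian input generically costs exactly one orthogonal transformation, however much the network compresses it. The result has three limitations. It compares networks of the same architecture, so it does not treat a competitor that is larger than the true generator. It gives no bound on the number of moments and no efficient algorithm. Finally, the proof uses both the biases and the polynomial form of the activations. Example 5 shows that extensions to gated layers will need further hypotheses.

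## References

[1] K. Ahuja, D. Mahajan, Y. Wang, Y. Bengio. Interventional causal representation learning. ICML, 2023.

[2] A. Andreotti, A. Mayer. On period relations for abelian integrals on algebraic curves. *Ann. Scuola Norm. Sup. Pisa* 21, 1967.

[3] V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko. *Singularities of Differentiable Maps*, I–II. Birkhäuser, 1985, 1988.

[4] O. J. Assaad. Correlated Gaussian moments determine polynomials up to orthogonal equivalence. arXiv:2608.14475, 2026.

[5] R. Bott. Homogeneous vector bundles. *Ann. of Math.* 66, 1957.

[6] X. Chang, Y. Hendi. Linear independence of polynomial compositions with bounded input degree. arXiv:2610.20825, 2026.

[7] S. Chen, J. Li, Y. Li, A. R. Zhang. Learning polynomial transformations. arXiv:2204.04209, 2022.

[8] F. A. Grünbaum. Cubic forms in Gaussian variables. *Illinois J. Math.* 19, 1975.

[9] R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

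[10] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.

[11] I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. AISTATS, 2020.

[12] J. Kileel, M. Trager, J. Bruna. On the expressive power of deep polynomial neural networks. NeurIPS, 2019.

[13] B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. NeurIPS, 2022.

[14] K. Kohn, G. L. Marchetti, A. Massarenti, M. Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.

[15] E. Looijenga. The complement of the bifurcation variety of a simple singularity. *Invent. Math.* 23, 1974.

[16] K. Usevich, R. Borsoi, C. Dérand, M. Clausel. Identifiability of deep polynomial neural networks. NeurIPS, 2025.

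[17] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

## A roadmap to the appendices

- Appendix A states the standard results that we use.
- Appendix B proves Lemma 12 and Theorem 8. It involves no probability.
- Appendix C proves Lemma 13 and Proposition 14.
- Appendix D proves Propositions 15 and 16, Theorem 6 and the corollaries.

## A Background results

**Sard's theorem** [9, III.10.7]. A generic point is a regular value of a complex polynomial map. Consequently, if a polynomial map $\Phi(\vartheta,x)$ is a submersion at all its zeros in a Zariski open set, then for generic $\vartheta$ so is $\Phi(\vartheta,\cdot)$.

**Koszul resolution.** Let a section of a vector bundle $\mathcal F$ on a smooth projective variety have a zero scheme $Z$ of codimension $\operatorname{rank}\mathcal F$. Then the bundles $\bigwedge^p\mathcal F^*$, $p\ge1$, resolve the ideal sheaf $\mathcal I_Z$. Hence, for a line bundle $\mathcal L$, the map $H^0(\mathcal F^*\otimes\mathcal L)\to H^0(\mathcal I_Z\otimes\mathcal L)$ is onto whenever
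$$H^{p-1}\big(\textstyle\bigwedge^p\mathcal F^*\otimes\mathcal L\big)=0\quad\text{for all }p\ge2.\tag{2}$$

**Bott's formula** [5]. If $H^i(\mathbb P^N,\Omega^k(l))\ne0$ and $i<k$, then $i=0$ and $l>k$. A line bundle $\mathcal O(l)$ has cohomology only in degrees $0$ and $N$, and for $N\ge1$ it has sections only if $l\ge0$.

**Stationary phase** [3]. For an integer $e\ge2$, as $\tau\to+\infty$, the function $\tau^{1/e}\exp(i\tau w^e)$ converges in distributions on $\mathbb R$ to a nonzero multiple of the Dirac mass at $0$.

**Invariants** [17]. The polynomial $O(n)$-invariants of polynomial maps of bounded degree have finitely many generators with rational coefficients. These are also $O(n,\mathbb C)$-invariant, and they separate real $O(n)$-orbits.

## B Critical points of deep networks

### B.1 Proof of Lemma 12

We begin with an observation. Fix a polynomial $h$, an index set $S$ and values $y_S^0$. Let $H(y)=h(Wy+b)$ with $(W,b)$ generic. Then:

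> $(*)$ At every point with $y_S=y_S^0$, $\nabla h(Wy+b)\ne0$ and $\partial_{S^c}H=0$, the Hessian of $H$ in the variables $y_{S^c}$ is invertible, and $\partial_iH\ne0$ for all $i\in S$.

Indeed, varying $(W,b)$ with $Wy+b$ fixed changes $\nabla H=W^\top\nabla h$ arbitrarily. By Sard's theorem, zero is a regular value of both $y_{S^c}\mapsto\partial_{S^c}H$ and $y_{S^c}\mapsto(\partial_{S^c}H,\partial_iH)$ on the set where $\nabla h\ne0$. The second map has more components than variables, so it has no zeros there.

Write $h_\ell$ for the output as a function of $z_\ell$, and put $\beta_\ell=\nabla h_\ell(z_\ell(x_0))$, so that $\beta_L=1$. If $\beta_1\ne0$, then $(*)$ with $S=\emptyset$ shows that $x_0$ is a nondegenerate critical point. The Morse lemma with parameters gives the normal form.

Otherwise, let $\ell$ be the largest index with $\beta_\ell=0$. Put $\zeta=z_\ell(x_0)$ and $S=\{i:\sigma_\ell'(\zeta_i)=0\}$. Write $h_\ell=H\circ\sigma_\ell$ with $H(y)=h_{\ell+1}(W_{\ell+1}y+b_{\ell+1})$. For $i\notin S$, the variable $y_i=\sigma_\ell(z_{\ell,i})$ is a local coordinate and $\partial_iH=0$. For $i\in S$, the value $y_i^0=\sigma_\ell(\zeta_i)$ is one of the finitely many critical values of $\sigma_\ell$. Since $\beta_{\ell+1}\ne0$, $(*)$ applies. The Morse lemma with parameters $(y_S,\vartheta)$ gives
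$$H=u(\vartheta)+\sum_{i\notin S}w_i^2+\sum_{i\in S}(y_i-y_i^0)\,G_i(y_S,\vartheta),$$
where each $G_i$ is nonzero at the base point. Each term of the last sum is $(z_{\ell,i}-\zeta_i)^{e_i}$ times a unit, with $e_i\ge2$. Extracting roots of these units puts $h_\ell$ in normal form.

In particular, $\zeta$ is an isolated critical point of $h_\ell$. There are finitely many of these, and they do not depend on the first $\ell$ affine maps. Since $b_\ell$ is general, $\zeta$ is a regular value of $x\mapsto z_\ell(x)$. The functions $w_i\circ z_\ell$ therefore extend to a coordinate system at $x_0$.

Finally, differentiating the normal form in $\vartheta$ gives a constant plus an element of $(w_1^{e_1-1},\dots,w_\nu^{e_\nu-1})=(\nabla f)$. ∎

### B.2 Proof of Theorem 8

**Step 1: blocks.** Let $\ell_1<\dots<\ell_J=L$ consist of $L$ and the indices $\ell<L$ with $d_\ell<\min(d_0,\dots,d_{\ell-1})$. Put $n_0=n$, $n_j=d_{\ell_j}$, $y_0=x$ and $y_j=z_{\ell_j}$. Then $y_j=q_j(y_{j-1})$ for a polynomial map $q_j$ of degree $R_j\ge2$. Its leading form is $\bar q_j=W_{\ell_j}\Psi_j$, where $\Psi_j$ is the leading form of the last activation vector of the block.

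All layers inside block $j$ have width at least $n_{j-1}$. As in [16], take their weights to be identity matrices padded with zeros. The nonzero entries of $\Psi_j$ are then multiples of the $R_j$-th powers of all the variables. Hence $\Psi_j$ vanishes only at the origin for these weights, and therefore also for general ones. Since $n_j\le n_{j-1}$ and $W_{\ell_j}$ is general, $\bar q_j^{-1}(0)$ has codimension $n_j$. The homogenized equations of a fiber of $q_j$ thus cannot have all their solutions at infinity, so $q_j$ is surjective.

**Step 2: reduction to the first block.** We use induction on $J$. Write $f=h\circ q_1$ and
$$\delta=(\delta h)\circ q_1+\nabla h(q_1)\cdot\delta q_1 .$$
If $J=1$, then $h$ is the identity and $\delta h=0$. Otherwise, surjectivity of $q_1$ shows that $\delta h$ vanishes on $\operatorname{Crit}(h)$. After a general affine change of its input, $h$ is a network with general parameters and $J-1$ blocks. In both cases $\delta h=\eta\cdot\nabla h$ with $\eta$ affine, and so
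$$\delta=\nabla h(q_1)\cdot v,\qquad v=\delta q_1+\eta\circ q_1,\qquad\deg v\le R_1 .$$

**Step 3: an auxiliary scheme.** Let $A_j(x,s)$ be the Jacobian $Dq_j(y_{j-1}(x))$, homogenized with the variable $s$ in degree $D_j=(R_j-1)R_1\cdots R_{j-1}$. Consider
$$\mathbb X=\mathbb P^n\times\mathbb P^{n_1-1}\times\dots\times\mathbb P^{n_J-1},$$
with coordinates $(x:s),\lambda_1,\dots,\lambda_J$. The last factor is a point. Define $Z\subset\mathbb X$ by
$$A_1^\top\lambda_1=0,\qquad A_{j+1}^\top\lambda_{j+1}\in\mathbb C\lambda_j\quad(1\le j<J).\tag{3}$$
Let $\mathcal O_j(1)$ be the hyperplane bundle of the $j$-th factor, with $j=0$ for $\mathbb P^n$, and let $\mathcal Q_j=\mathbb C^{n_j}/\mathcal O_j(-1)$. Then $Z$ is the zero scheme of a section of
$$\mathcal F=\big(\mathcal O_0(D_1)\otimes\mathcal O_1(1)\big)^{\oplus n}\ \oplus\ \bigoplus_{j=1}^{J-1}\mathcal Q_j\otimes\mathcal O_0(D_{j+1})\otimes\mathcal O_{j+1}(1),$$
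whose rank equals $\dim\mathbb X$. By (3) and the chain rule, every point of $Z$ satisfies
$$Dy_j(x)^\top\lambda_j=0\qquad(1\le j\le J),\tag{4}$$
with $\bar y_j$ in place of $y_j$ when $s=0$.

*$Z$ has no point with $s=0$.* At such a point, $x\neq0$, and (4) with Euler's identity gives $\bar y_J(x)=0$. Let $j$ be the first index with $\bar y_j(x)=0$. Then $\Psi_j(\bar y_{j-1}(x))\ne0$. Sard's theorem in the parameter $W_{\ell_j}$ shows that $\bar y_j$ is a submersion at $x$, contradicting (4). The projection of $Z$ to $\mathbb P^n$ is thus closed and misses a hyperplane, so it is finite. The same argument applies to each tail $g_j=q_J\circ\dots\circ q_{j+1}$.

*On $Z$, no vector $A_{j+1}^\top\lambda_{j+1}$ with $j\ge1$ vanishes.* Otherwise $y_j(x)$ would lie in the finite set just attached to $g_j$. Since $b_{\ell_j}$ is general, this set consists of regular values of $y_j$, again contradicting (4).

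By descending induction on $j$, the second group of equations in (3) therefore defines, near each point of $Z$, the graph $\lambda_j=[\nabla g_j(y_j(x))]$. In particular, $Z$ is finite. On this graph the first group of equations generates $(\nabla f)$, and $\lambda_1\cdot v$ equals $\delta$ up to a unit. Since $\delta$ vanishes on $\operatorname{Crit}(f)$, Lemma 12 gives $\delta\in(\nabla f)$ locally. Hence the section $\lambda_1\cdot v$ of $\mathcal L=\mathcal O_0(R_1)\otimes\mathcal O_1(1)$ vanishes on the scheme $Z$.

**Step 4: verification of (2).** We have $\bigwedge^k\mathcal Q_j^*=\Omega^k(k)$. Thus $\bigwedge^p\mathcal F^*\otimes\mathcal L$ is a direct sum of external products
$$\mathcal O_0(D)\boxtimes\Omega^{k_1}(k_1-k_0)\boxtimes\dots\boxtimes\Omega^{k_J}(k_J-k_{J-1}),$$
where $0\le\alpha\le n$, $k_0=\alpha-1$, $0\le k_j<n_j$ for $j\ge1$, and
$$p=\alpha+\sum_{j\ge1}k_j,\qquad D=R_1-\alpha D_1-\sum_{j=1}^{J-1}k_jD_{j+1}.$$
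We apply the Künneth formula. By Bott's formula, a factor $j\ge1$ has cohomology only in degrees at least $k_j$, unless $j=1$ and $\alpha=0$.

Suppose that $\mathbb P^n$ contributes in degree $n$. The total degree is then at least $p$: use $n\ge\alpha$ if $\alpha\ge1$, and $n>k_1$ if $\alpha=0$.

Suppose that $\mathbb P^n$ contributes in degree $0$, so that $D\ge0$. We have $D_1=R_1-1$ and $D_j\ge R_1$ for $j\ge2$. For $p\ge2$, this forces $R_1=\alpha=p=2$. The summand is then $\mathcal O_1(-1)$, which has no $H^1$. This proves (2).

**Step 5: conclusion.** By the Koszul resolution,
$$\lambda_1\cdot v=\xi\cdot A_1^\top\lambda_1+(\text{terms vanishing on the second group of equations in (3)}),$$
where the entries of $\xi$ are sections of $\mathcal O_0(R_1-D_1)=\mathcal O_0(1)$. Set $s=1$ and $\lambda_j=\nabla g_j(y_j(x))$ on the dense set where these gradients are nonzero. We obtain $\delta=\xi\cdot\nabla f$ with $\xi$ affine. ∎

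## C Certificates and moment identities

### C.1 Proof of Lemma 13

For the first assertion, fix a form $P$ of degree $R$ and consider $\bar f=P\circ A$. With $v=Ac$ and $\Sigma=AA^\top$, the equation of $E_f$ becomes $\Sigma\nabla P(v)-v=0$. At a solution $v\ne0$ we have $\nabla P(v)\ne0$, so the left side is a submersion in the symmetric matrix $\Sigma$. By Sard's theorem, these solutions are nondegenerate for generic $A$. The origin is nondegenerate since $R\ge3$. The architecture is closed under linear changes of the input, so the first assertion follows.

Nondegenerate points persist when the weights are perturbed. It therefore suffices to establish the remaining open conditions at one choice of weights, using only nondegenerate points.

Use $n$ neurons in the first layer and one in each later layer. This realizes
$$\bar f=(x_1^r+\dots+x_n^r)^{R/r},\qquad r=r_1 .$$
Its gradient is homogeneous and parallel to $(x_i^{r-1})_i$, hence dominant.

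In the first two cases below, we find nondegenerate points with every support $S$ of size one or two. They span $\mathbb C^n$, and $\bar f(c)=c\cdot c/R\ne0$ when $|S|=1$. No nonzero quadratic form vanishes at all of them, so in the third assertion $B$ itself is skew-symmetric.

*Case $r\ge3$ or $n=1$.* For the form above, a nonzero multiple $c$ of the indicator vector of $S$ lies in $E_f$. The Hessian at $c$ has eigenvalue $R-1$ along $c$, eigenvalue $r-1$ on the orthogonal complement of $c$ in $\mathbb C^S$, and eigenvalue $0$ elsewhere. None of the eigenvalues that occur equals $1$.

*Case $r=2$, $n\ge2$, $d_2\ge2$.* We can realize $\bar f(x)=G(z)$, where $z=\sum_ix_i^2w_i$, the vectors $w_i\in\mathbb C^2$ are arbitrary, and $G(z)=(z_1^{r_2}+z_2^{r_2})^{R/(2r_2)}$. A point with support $S$ lies in $E_f$ if $2w_i\cdot\nabla G(z)=1$ for $i\in S$. It is nondegenerate if this equation fails for $i\notin S$ and the matrix $(w_i^\top\nabla^2G(z)\,w_j)_{i,j\in S}$ is invertible.

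For $S=\{i\}$, take $G(w_i)\ne0$ and the other vectors generic. For $S=\{i,j\}$, choose $z$ with $\nabla^2G(z)$ invertible and $\nabla G(z)\ne0$. Take $w_i,w_j$ generic on the line $2w\cdot\nabla G(z)=1$, and the other vectors generic. Then $z$ is a combination of $w_i,w_j$ with nonzero coefficients. Each support thus occurs on an open set of weights, so all occur generically.

*Case $r=2$, $n\ge2$, $d_2=1$.* Here $f=h\circ q$ with $q$ a scalar quadratic. In suitable complex orthonormal coordinates, $\bar q=\sum_ia_ix_i^2$ with distinct nonzero $a_i$. Each axis contains a nonzero point of $E_f$. This gives the second assertion and shows that $B$ has zero diagonal. For skew-symmetric $\Gamma'$, the affine field $\Gamma'\nabla q$ annihilates $f$. The symmetric part of its matrix has entries $\Gamma'_{ij}(a_j-a_i)$. Subtracting such a field makes $B$ skew-symmetric. ∎

### C.2 Proof of Proposition 14

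**An operator identity.** Choose $(m,A)$ algebraically independent over $\Bbbk(\theta)$, and write $f(x)=\hat f(m+Ax)$. For part (b), take $A=I$ instead. Then $\hat f$ has a general parameter $\hat\theta$. The new variables are algebraically independent over the algebraic closure $K$ of $\Bbbk(\hat\theta)$. We use the input of $\hat f$ as the coordinate, still called $x$. Expectations are now taken under $\mathcal N(m,\Sigma)$ with $\Sigma=AA^\top$.

Suppose the conclusion fails. Let $\gamma\ne0$ be the value of $p_a$ on the component $C$ in (a), or the value $p^*(c)$ in (b). Both $C$ and $c$ are defined over $K$. Apply to the coefficients of $p$ a $K(m,\Sigma)$-linear map $\mathbb C\to K(m,\Sigma)$ sending $\gamma$ to $1$, and clear denominators. This preserves all hypotheses, so we may assume that
$$p=\sum_\alpha m^\alpha P_\alpha(t,x),\qquad P_\alpha\in K[\Sigma][t,x],$$
and that the value in question is a nonzero polynomial $\kappa(m,\Sigma)$. By algebraic independence, $\Lambda_f(p)=0$ holds identically in $m$, and in case (a) also in $\Sigma$.

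The operators $\mathcal D_i=x_i-(\Sigma\partial)_i$ commute. Gaussian integration by parts gives $m_i\,\mathbb E[P]=\mathbb E[\mathcal D_iP]$ for every polynomial $P$. A polynomial that does not depend on $m$ and has zero expectation for all $m$ is zero, as its leading form shows. Hence
$$\sum_\alpha\mathcal D^\alpha\big(P_\alpha\,e^{t\hat f}\big)=0 .\tag{5}$$
The left side is $e^{t\hat f}$ times a polynomial, so (5) holds for all complex $t$.

**Part (a).** Take the coordinates of Lemma 12 for $\hat f$ at a point $x_0\in C$. Locally, $C=\{w_1=\dots=w_\nu=0\}$. Restrict (5) to real $w$, put $t=i\tau$, multiply by $t^{-a}e^{-tu}\tau^{\sum_i1/e_i}$, and let $\tau\to\infty$. Let $T$ be the Dirac distribution in $w_1,\dots,w_\nu$. Stationary phase gives
$$\kappa(x-\Sigma\partial,\Sigma)\,T=0\qquad\text{for every symmetric }\Sigma .$$
Put $\Sigma=\varepsilon\Sigma_0$ with $\Sigma_0$ generic. After division by a power of $\varepsilon$, we have $\kappa(m,\varepsilon\Sigma_0)=\kappa_0(m)+O(\varepsilon)$ with $\kappa_0\ne0$. The coefficient of $\varepsilon^j$ in the resulting operator has order at most $j$. Its symbol of order $j$ is the part of $\kappa_0(x-\Sigma_0\eta)$ of degree $j$ in the cotangent variable $\eta$.

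If an operator of order at most $j$ annihilates $T$, its symbol of order $j$ vanishes on the conormal bundle of $C$. This follows by inspecting the normal derivatives of $T$ of order $j$, and then continuing analytically from real $w$. Thus $\kappa_0(x-\Sigma_0\eta)$ vanishes on the conormal bundle near $x_0$.

Since $\Sigma_0$ is nondegenerate on the conormal space at $x_0$, the map $(x,\eta)\mapsto x-\Sigma_0\eta$ from this bundle to $\mathbb C^n$ is a local isomorphism at $(x_0,0)$. Therefore $\kappa_0=0$, a contradiction.

**Part (b).** With $\Sigma=I$, equation (5) reads $\sum_\alpha(x-t\nabla\hat f-\partial)^\alpha P_\alpha=0$. Substitute $t=s^{R-2}$ and $x=c/s+w$. Since $\nabla\bar f(c)=c$, there is a constant vector $v$ such that
$$x-t\nabla\hat f(x)=Hw+v+O(s),\qquad s^\omega P_\alpha=P_\alpha^*(c)+O(s),$$
where $H=I-\nabla^2\bar f(c)$ and both left sides are polynomials in $(s,w)$. Setting $s=0$ shows that $\kappa(Hw+v-\partial_w)$ annihilates the constant function $1$. But the leading form of the result is the leading form of $\kappa$ evaluated at $Hw$. It is nonzero because $H$ is invertible by Lemma 13. ∎

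## D Proof of the identifiability theorem

### D.1 Proof of Proposition 15

Put $f=f_\theta$ and $g=f_{\theta'}$.

If $R=2$, a complex orthogonal change of variables gives $f=\sum_i(a_ix_i^2+b_ix_i)+c$ with distinct nonzero $a_i$, and similarly for $g$. Then
$$\frac{d}{dt}\log\Lambda_f(1)=c+\sum_i\left(\frac{a_i}{1-2a_it}+\frac{b_i^2\,t\,(1-a_it)}{(1-2a_it)^2}\right).$$
This rational function determines the pairs $(a_i,b_i^2)$ and $c$, which proves the claim. From now on, $R\ge3$.

**Step 1: lifting translations.** For small $a,\rho\in\mathbb C^n$, the polynomial $g\big(a+\operatorname{diag}(1+\rho)^{1/2}x\big)$ belongs to the architecture. Since $\theta$ is general, $\mathfrak m(\theta)$ is a smooth point of the closure of the image of $\mathfrak m$, and $\mathfrak m$ is a submersion onto this variety at $\theta$. A local section gives a holomorphic family $\theta(a,\rho)$, with $\theta(0,0)=\theta$, whose networks $f_{a,\rho}$ have the same moments as these polynomials.

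Put $f_a=f_{a,0}$ and $\delta_i=\partial_{a_i}f_a$. The common moment series is annihilated by the heat operators $\partial_{a_i}^2-2\partial_{\rho_i}$. Thus
$$\Lambda_{f_a}\Big(t^2\delta_i^2+t\,\big(\partial_{a_i}^2f_a-2\,\partial_{\rho_i}f_{a,\rho}|_{\rho=0}\big)\Big)=0.\tag{6}$$
The parameter $\theta(a,0)$ is general at $a=0$. It is therefore general outside countably many proper analytic subsets, and in particular for a dense set of $a$.

**Step 2: the lift moves by rigid motions.** Fix such an $a$. By Lemma 12, $\delta_i$ is constant on each component of $\operatorname{Crit}(f_a)$. By (6) and Proposition 14(a), these constants vanish. Theorem 8 gives $\delta_i=(B_ix+b_i)\cdot\nabla f_a$.

Proposition 14(b), applied to (6) with $\omega=4$, shows that the degree-$R$ part of $\delta_i$ vanishes on $E_{f_a}$. That is, $c\cdot B_ic=0$ for all $c\in E_{f_a}$. By Lemma 13, we may take $B_i$ skew-symmetric.

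The linear map $(\Gamma,b)\mapsto(\Gamma x+b)\cdot\nabla f_a$, with $\Gamma$ skew-symmetric, has constant rank near $a=0$ because $\theta$ is general. By continuity, $\delta_i$ lies in its image for all small $a$, and preimages can be chosen holomorphically. Integrating these vector fields along rays gives $f_a(x)=f(U(a)x+\mu(a))$, with $U(a)$ orthogonal, $\mu$ holomorphic and $\mu(0)=0$. Consequently,
$$\mathbb E\,e^{tg(a+X)}=\mathbb E\,e^{tf(\mu(a)+X)} .\tag{7}$$

**Step 3: $\mu$ is linear.** Put $B=D\mu(a)^\top$. A derivative of order $\alpha$ with respect to the mean of a Gaussian inserts the Hermite polynomial with leading term $x^\alpha$. Differentiating (7) therefore shows that, for each polynomial $P$ of degree $k$,
$$\Lambda_{g(a+\cdot)}(P)=\Lambda_{f(\mu(a)+\cdot)}(\widetilde P),\qquad \widetilde P(x)=P(Bx)+(\text{terms of degree}<k).$$
Integration by parts gives $\Lambda_{g(a+\cdot)}\big(t\,\partial_ig(a+x)-x_i\big)=0$. As in Step 1, $f(\mu(a)+\cdot)$ has general parameters for a dense set of $a$. Proposition 14(b) with $\omega=1$ then yields
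$$\nabla\bar g(Bc)=Bc\qquad(c\in E_f).$$
By continuity, this holds for all small $a$. Since $E_g$ is finite and $E_f$ spans $\mathbb C^n$, the matrix $B$ is constant. Thus $\mu(a)=B^\top a$, and each coefficient of (7) is a polynomial identity in $a$.

**Step 4: $B$ is orthogonal.** Comparing the leading forms in $a$ of the means gives $\bar g(a)=\bar f(B^\top a)$. Since $\nabla\bar g$ is dominant, $B$ is invertible. The part of degree $2R-2$ of the variance of $g(a+X)$ is $\nabla\bar g(a)\cdot\nabla\bar g(a)$. Comparing variances gives $Bv\cdot Bv=v\cdot v$ for all $v$ in the image of $\nabla\bar f$. This image is dense, so $B^\top B=I$.

The equality of means now reads $\mathbb E\big[(g-f\circ B^\top)(a+X)\big]=0$ for all $a$. Hence $g=f\circ B^\top$. ∎

### D.2 Proof of Proposition 16

Let $F=F_\theta=(f_j)_j$ and $G=F_{\theta'}=(g_j)_j$. For nonzero $\lambda\in\mathbb Q^{d_L}$, the scalar networks $\lambda\cdot F$ and $\lambda\cdot G$ have general parameters and equal moments. By Proposition 15,
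$$\lambda\cdot G=(\lambda\cdot F)\circ U_\lambda,\qquad U_\lambda\in O(n,\mathbb C).\tag{8}$$
If $n=1$, then $U_\lambda=\pm1$. A vector space is not the union of two proper subspaces, so one sign works for all $\lambda$. Assume now that $n\ge2$.

**Case 1: some hidden layer has width one.** This is not the first layer, so $R\ge4$. Compose $G$ with an orthogonal matrix so that $g_1=f_1$, and put $P=g_j-f_j$. Equality of the joint moments gives $\Lambda_{f_1}(P)=0$. Both networks factor through a scalar, so $dP\wedge df_1=0$.

Suppose that $P\ne0$ has degree $k$ and leading form $\bar P$. Then $d\bar P\wedge d\bar f_1=0$, and Euler's identity shows that $\bar P^R$ is a nonzero multiple of $\bar f_1^{\,k}$. By Proposition 14(b), $\bar P$ vanishes on $E_{f_1}$. This contradicts the second assertion of Lemma 13. Hence $G=F$.

**Case 2: all hidden widths are at least two.** Consider the pencil spanned by $f_1$ and $f_j$. For $\lambda\in\mathbb C^2$, define
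$$v_\lambda=\mathbb E\,\nabla(\lambda_1f_1+\lambda_2f_j),\qquad M_\lambda=\mathbb E\,\nabla^2(\lambda_1f_1+\lambda_2f_j),$$
and $\mathcal K_\lambda=[v_\lambda,M_\lambda v_\lambda,\dots,M_\lambda^{n-1}v_\lambda]$. We claim that:

(i) $\mathcal K_{(1,0)}$ is invertible;

(ii) for $\lambda\ne0$, no eigenvector $x$ of $M_\lambda$ satisfies $x\cdot x=v_\lambda\cdot x=0$.

Both conditions are Zariski open, the second because $(\lambda,x)$ ranges over $\mathbb P^1\times\mathbb P^{n-1}$. They are unchanged if $v$ and $M$ are rescaled separately. It suffices to check them on a rescaled limit of networks.

Choose $a_\ell$ with $\sigma_\ell'(a_\ell)\sigma_\ell''(a_\ell)\ne0$. We have $(\sigma_\ell(a_\ell+\varepsilon z)-\sigma_\ell(a_\ell))/(\varepsilon\sigma_\ell'(a_\ell))\to z$, so the hidden layers after the first can transmit two coordinates unchanged in the limit. The map $\sum_{k=1}^n(k,k^2)\,\sigma_1(a_1+\varepsilon x_k)$ is thus a limit of networks. Letting $\varepsilon\to0$ and rescaling gives
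$$v_\lambda=(\rho_1,\dots,\rho_n),\qquad M_\lambda=\operatorname{diag}(\rho_1,\dots,\rho_n),\qquad\rho_k=\lambda_1k+\lambda_2k^2 .$$
Condition (i) follows from the Vandermonde determinant. Among the $\rho_k$, each value occurs at most twice, and zero occurs at most once. An eigenvector with $x\cdot x=0$ is therefore a multiple of $e_k\pm ie_l$ with $\rho_k=\rho_l\ne0$, and it is not orthogonal to $v_\lambda$. This proves the claim.

Let primes denote the same objects for $G$. By (8),
$$U_\lambda^\top U_\lambda=I,\qquad M_\lambda U_\lambda=U_\lambda M'_\lambda,\qquad U_\lambda^\top v_\lambda=v'_\lambda .\tag{9}$$
Thus $U_\lambda^\top=\mathcal K'_\lambda\mathcal K_\lambda^{-1}$ at infinitely many points of $\mathbb P^1$. This formula defines a rational matrix function on $\mathbb P^1$, which satisfies (8) and (9) identically.

Suppose it has a pole at $\lambda$, with leading Laurent coefficient $N\ne0$. Then (9) gives $N^\top N=0$, $M_\lambda N=NM'_\lambda$ and $N^\top v_\lambda=0$. The image of $N$ is invariant under $M_\lambda$, so it contains an eigenvector, and this eigenvector violates (ii). Hence there are no poles, and the function is a constant $U$ that works for both $f_1$ and $f_j$. By (i), $U$ is determined by $f_1$ and $g_1$, so it is the same for all $j$. ∎

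### D.3 Proof of Theorem 6 and its corollaries

Assume first that $n\le d_1$. Let $\iota_1,\dots,\iota_s$ be the generating invariants of Appendix A, and let $\theta$ be general. If $\gamma$ is an automorphism of $\mathbb C$ fixing the field $\Bbbk(\mathfrak m(\theta))$, then $\gamma\theta$ is general and has the same moments as $\theta$. By Proposition 16,
$$\gamma\big(\iota_k(F_\theta)\big)=\iota_k(F_{\gamma\theta})=\iota_k(F_\theta).$$
An element fixed by all such automorphisms lies in $\Bbbk(\mathfrak m(\theta))$. There are therefore polynomials $Q,P_1,\dots,P_s$ over $\Bbbk$ with $Q(\mathfrak m(\theta))\ne0$ and
$$Q(\mathfrak m(\theta))\,\iota_k(F_\theta)=P_k(\mathfrak m(\theta)).$$
Since $\theta$ is general, these identities hold for *all* parameters. Two real networks with the same moments and $Q\ne0$ thus have the same invariants, and so are equivalent.

Now let $n>d_1$. Every real $W_1$ factors as $\widetilde W_1V$, where $\widetilde W_1$ is square and $V$ has orthonormal rows. Thus $F_\theta=\widetilde F\circ V$, where $\widetilde F$ is a network with $d_1$ inputs and the same output distribution. The two architectures have the same set of distributions, so the polynomial $Q$ of the smaller one can be used for both. Under the hypotheses of the theorem, $F_{\theta'}=\widetilde F\circ V'$ for some $V'$ with orthonormal rows. Finally, $V'=VU$ for some $U\in O(n)$. This proves Theorem 6.

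For Corollary 9, note that replacing $W_1$ by $W_1U$ replaces $F_\theta$ by $F_\theta\circ U$. Corollary 10 combines Corollary 9 with [16, Corollary 28]. The right side of (1) is always at most $2d_\ell+1$, and it is at most $2+1/d_\ell$ for pyramidal widths. Corollary 11 follows by applying Theorem 6 and Corollary 10 to the architecture with one output. ∎
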